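\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Sfrak}{\mathfrak S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{M$^2$-Spectral Estimation on Groups:\\ Rapid Decay Determines the Critical Order of the Tau-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

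\begin{document}
\maketitle

\begin{abstract}
Zhu, Ferrante, Karlsson, and Zorzi showed that the $\tau$-divergence estimate of the spectrum of a vector-valued stationary field on $\Zbb^d$ is a rational density once the order $\nu=1/(1-\tau)$ is a large enough integer. We ask which property of the index set is responsible for this, and we give an answer for every finitely generated group. For priors with two derivatives, in the sense of polynomial approximation, the critical order equals the lower exponent $s$ in the rapid decay inequality: a bounded and coercive solution always exists if $\nu>s$, and it can fail to exist if $\nu<s$. For rational priors the exact condition is $\nu\ge D/2$ on groups of polynomial growth of degree $D$, and $\nu\geq3/2$ on nonelementary hyperbolic groups. No order works on the remaining amenable groups or on $SL_3(\Zbb)$. The proof also characterizes the rapid decay property by the spectral distribution of positive convolution operators near zero.
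\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about estimating the spectrum of a vector-valued stationary random field from finitely many covariances. Among the spectra which reproduce the data, one selects the minimizer of a divergence from a given prior. The basic difficulty is that a minimizing sequence may concentrate, in which case no spectral density is optimal.

For fields on $\Zbb^d$, this happens to the maximum entropy method when $d\geq3$ \cite{LM82,KLR16}. Zhu, Ferrante, Karlsson, and Zorzi \cite{ZFKZ} found a remedy for the multidimensional and multivariate (M$^2$) problem in the $\tau$-divergence family of \cite{Z15}. With $\tau=1-1/\nu$, a rational prior, and $m$ components, they proved that every integer $\nu\geq md/2+1$ gives a rational density. For a scalar problem with additional cepstral constraints, Zhu and Zorzi obtained the conditions $\nu\ge d/2+1$ \cite{ZZa} and later $\nu\geq d/2$ \cite{ZZb}. All these results come from a Taylor expansion at a zero of a polynomial on the torus.

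The estimator itself does not need a torus. It only involves convolution and a trace, so it is defined for a stationary field on any finitely generated group $G$. One may therefore ask what the order $\nu$ really has to exceed, and whether a finite order always suffices. The expression $d/2$ suggests half the degree of volume growth, which would rule out homogeneous trees and hyperbolic lattices. Covariance extension on trees and free groups has been studied with Schur-type parameters \cite{BBW,BT07}, but the extensions considered there need not have a bounded spectral density. We are not aware of work on the $\tau$-divergence estimator beyond $\Zbb^d$.

Our aim is to show that the relevant quantity is the exponent of \emph{rapid decay}. Let $\beta(R)$ be the largest gain of a filter of range $R$ whose impulse response has unit energy, and put
\begin{equation}\label{eq:s}
s(G):=\liminf_{R\to\infty}\frac{\log\beta(R)}{\log R}\in[0,\infty].
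\end{equation}
The main result, Theorem~\ref{thm:main}, states that on every finitely generated group the critical order for priors of smoothness $\alpha\in(0,2]$ is exactly $2s(G)/\alpha$. In particular it is $s(G)$ for $\alpha=2$, and $s(\Zbb^d)=d/2$. For rational priors we give a sufficient condition which can include the critical order, and we show that it is exact for amenable groups and for hyperbolic groups. Thus $\nu=2$ ensures a rational solution on every hyperbolic group, even though the growth is typically exponential, while an amenable group admits a finite order only if it is virtually nilpotent.

The rapid decay property, which means that $\beta$ is polynomially bounded, originates with Haagerup \cite{Haa} and Jolissaint \cite{Jol}. See \cite{Cha} for a survey and \cite{Nica10} for the exponent. Chatterji, Pittet, and Saloff-Coste observed that it bounds return probabilities from below \cite{CPS}, \cite[Theorem~1.3]{Cha}, and this is used in \cite{FHSZ} to study spectral mass near the top of the spectrum. That observation is the closest precedent for our sufficiency results. It concerns finitely supported operators and gives twice the sharp exponent. We have not found a precedent for the converse, in which the extremal filters of all ranges are assembled into a single smooth operator with little spectrum near zero.

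The paper is organized as follows. Sections~\ref{sec:background} and~\ref{sec:problem} set up the problem. Section~\ref{sec:duality} reduces its solvability to an integrability condition. This condition is examined for rational priors in Section~\ref{sec:rational} and for smooth priors in Section~\ref{sec:smooth}, which contains the main theorem. Section~\ref{sec:white} treats the white prior and characterizes rapid decay, and Section~\ref{sec:conclusions} concludes. Three standard facts are collected in the Appendix.

\section{Background}\label{sec:background}

Let $G$ be a finitely generated group with identity $e$ and word length $|g|$. Denote by $\Mcal_m$ the algebra of bounded operators on $\ell^2(G;\Cbb^m)$ which commute with right translations. Every $X\in\Mcal_m$ is a convolution,
\[
(Xu)(h)=\sum_{g\in G}X_g\,u(g^{-1}h),\qquad X_g\in\Cbb^{m\times m}.
\]
The functional $\Tr X:=\tr X_e$ is a faithful normal trace with $\Tr I=m$. We write $\|X\|$ for the operator norm and $\|X\|_2^2:=\Tr X^*X=\sum_g\tr X_g^*X_g$. For $G=\Zbb^d$, the Fourier transform turns $X$ into a bounded matrix function on the torus, and $\Tr X$ into the integral of its trace.

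We call $X$ \emph{positive} if $X\geq0$ as an operator, \emph{invertible} if it has a bounded inverse, and \emph{singular} otherwise. Its spectral distribution function is
\[
N_X(\eps):=\Tr\one_{[0,\eps]}(|X|).
\]
For positive $X$ we set $\Tr X^{-\nu}:=\int t^{-\nu}\,dN_X(t)$, which is infinite if $X$ has a kernel. The letters $c$ and $C$ denote positive constants which may change from line to line.

A \emph{polynomial} is an operator with finitely many nonzero coefficients. Its degree is the largest $|g|$ with $X_g\neq0$, and $\Pcal_R$ denotes the polynomials of degree at most $R$. The function in \eqref{eq:s} is
\[
\beta(R):=\max\{\|x\|:\ x\in\Pcal_R\text{ scalar},\ \|x\|_2=1\}.
\]
It is nondecreasing, and $s(G)$ does not depend on the generating set. The usual exponent of rapid decay is the corresponding upper limit. Since $\|X\|^2$ is at most the sum of the squared norms of the entries of $X$, we have, for any matrix size,
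\begin{equation}\label{eq:RD}
\|X\|\le\beta(R)\|X\|_2,\qquad X\in\Pcal_R.
\end{equation}

A zero-mean $\Cbb^m$-valued field $y$ on $G$ is stationary if $\mathbb E\,y(g)y(h)^*=\Sigma_{gh^{-1}}$. Its spectral density is the convolution operator $\Phi$ with coefficients $\Phi_g=\Sigma_g$. The set $\Sfrak_m$ of \emph{bounded and coercive} densities consists of the positive invertible elements of $\Mcal_m$. An \emph{integrable} density is a positive self-adjoint operator affiliated with $\Mcal_m$ and having finite trace. On $\Zbb^d$ these terms have their usual meaning.

\section{Problem formulation}\label{sec:problem}

Fix a prior $\Psi\in\Sfrak_m$, its square root $W=\Psi^{1/2}$, and a real number $\nu\geq1$. The $\tau$-divergence with $\tau=1-1/\nu$ is
\[
D_\tau(\Phi,\Psi):=\Tr\varphi(W^{-1}\Phi W^{-1}),\qquad
\varphi(x):=\nu x-\frac{\nu^2}{\nu-1}x^{1-1/\nu}+\frac{\nu}{\nu-1}.
\]
For $\nu=1$ we take $\varphi(x)=x-\log x-1$, which gives the Itakura--Saito distance. In both cases $\varphi$ is nonnegative and strictly convex, and $\varphi'(x)=\nu(1-x^{-1/\nu})$.

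Let $\Lambda=\Lambda^{-1}$ be a finite subset of $G$ containing $e$. Given data $\Sigma=\{\Sigma_g\}_{g\in\Lambda}$, we consider the problem
\begin{equation}\label{eq:primal}
\underset{\Phi\in\Sfrak_m}{\text{minimize}}\ D_\tau(\Phi,\Psi)\quad\text{subject to}\quad\Phi_g=\Sigma_g\ \text{ for all }g\in\Lambda.
\end{equation}
For $G=\Zbb^d$ this is the problem for densities posed in \cite{ZFKZ}.

\begin{assumption}[Feasibility]\label{ass:feas}
Some $\Phi_0\in\Sfrak_m$ satisfies the constraints in \eqref{eq:primal}.
\end{assumption}

We say that the order $\nu$ is \emph{admissible} for $\Psi$ if \eqref{eq:primal} has a solution for every $\Lambda$ and all feasible data. Two classes of priors will be used.

An operator is \emph{rational} if it equals $US^{-1}V$, where $U,S,V$ are polynomial matrices of compatible sizes and $S$ is square and invertible. On $\Zbb^d$ these are the rational matrix functions whose denominators have no zeros on the torus. The usual block formulas show that sums, products, adjoints, and bounded inverses of rational operators are rational.

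For $\alpha>0$, let $\Acal^\alpha$ be the space of operators $X$ such that
\[
\inf_{Y\in\Pcal_R}\|X-Y\|=O(R^{-\alpha})\quad\text{as }R\to\infty.
\]
A prior has \emph{smoothness $\alpha$} if $\Psi^{-1}\in\Acal^\alpha$. On $\Zbb^d$, every $C^2$ prior has smoothness $2$ by Jackson's theorem. A rational operator belongs to every $\Acal^\alpha$, as one sees from $S^{-1}=(S^*S)^{-1}S^*$ and a Neumann series.

\section{Duality analysis}\label{sec:duality}

Let $\Hcal$ be the real space of self-adjoint polynomials supported in $\Lambda$. For $Q\in\Hcal$, put $\langle Q,\Sigma\rangle:=\sum_{g\in\Lambda}\tr(Q_g\Sigma_g^*)$. A density $\Phi$ matches the data if and only if $\Tr(Q\Phi)=\langle Q,\Sigma\rangle$ for all $Q\in\Hcal$. Define
\[
H_Q:=I+WQW=W(\Psi^{-1}+Q)W,\qquad \Phi_\nu(Q):=WH_Q^{-\nu}W.
\]
If $\nu$ is an integer and $H_Q$ is positive and invertible, then
\begin{equation}\label{eq:form}
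\Phi_\nu(Q)=\Psi(I+Q\Psi)^{-\nu}.
\end{equation}
This is the optimal form in \cite{ZFKZ}, with the multiplier divided by $\nu$. The first half of the next proof adapts the existence proof of \cite{ZFKZ} and the boundary argument of \cite{BGL,ZZb}.

\begin{theorem}\label{thm:criterion}
Fix $\Psi$, $\Lambda$, and $\nu$. Problem \eqref{eq:primal} has a solution for all feasible data if and only if
\begin{equation}\label{eq:criterion}
\Tr(\Psi^{-1}+Q)^{-\nu}=\infty\quad\text{whenever $Q\in\Hcal$ and $\Psi^{-1}+Q$ is positive and singular.}
\end{equation}
If \eqref{eq:criterion} holds, the solution is unique and equals $\Phi_\nu(Q^\circ)$ for some $Q^\circ\in\Hcal$ with $H_{Q^\circ}\in\Sfrak_m$. If it fails, there are feasible data for which no minimizer exists even among integrable densities.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:N}(a), we may replace $\Psi^{-1}+Q$ by $H_Q$ in \eqref{eq:criterion}.

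Assume \eqref{eq:criterion}. Let $\gamma(x)=x^{1-\nu}/(\nu-1)$, or $\gamma(x)=-\log x$ if $\nu=1$. On the closed convex set $\{Q\in\Hcal:H_Q\ge0\}$, consider the dual function
\[
J(Q):=\langle Q,\Sigma\rangle+\Tr\gamma(H_Q).
\]
It is finite at $Q=0$. It is lower semicontinuous, because $\Tr\gamma(H_Q)=\sup_{\eps>0}\Tr\gamma(H_Q+\eps I)$. Write $\Phi_0=WY_0W$ with $Y_0\ge2cI$. Then $\langle Q,\Sigma\rangle=\Tr(Y_0(H_Q-I))$, and $\gamma(x)\geq-cx-C$. Hence $J(Q)\ge c\Tr H_Q-C$. Since $\Tr H_Q\geq\Tr|WQW|-m$ and $Q\mapsto\Tr|WQW|$ is a norm, the sublevel sets are compact. Thus $J$ has a minimizer $Q^\circ$.

Put $H=H_{Q^\circ}$ and $j(t)=J((1-t)Q^\circ)$. By monotone convergence, applied separately to the spectrum below and above $1$, the function $j$ is continuous at $0$. For $0<t<1$,
\[
j'(t)=-\langle Q^\circ,\Sigma\rangle-\int\frac{1-x}{((1-t)x+t)^{\nu}}\,dN_H(x).
\]
If $H$ were singular, \eqref{eq:criterion} would give $j'(t)\to-\infty$ as $t\downarrow0$, contrary to minimality. So $H$ is invertible and $Q^\circ$ is a stationary point:
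\[
\langle Q,\Sigma\rangle=\Tr(H^{-\nu}WQW)\quad\text{for all }Q\in\Hcal.
\]
This says that $\Phi_\nu(Q^\circ)$ matches the data. Any density $WYW$ which matches them satisfies $\Tr((I-H)(Y-H^{-\nu}))=0$. Lemma~\ref{lem:Klein} then shows that $\Phi_\nu(Q^\circ)$ is the unique minimizer.

Conversely, suppose that $H=H_Q$ is positive and singular and that $Z=H^{-\nu}$ has finite trace. The projections $E_n=\one_{[0,1/n]}(H)$ are nonzero. Set
\[
Y_n:=\min(Z,n)+\frac{E_n}{\Tr E_n}.
\]
Then $Y_n\geq cI$ and $\Tr Y_n\le\Tr Z+1$. Along a subsequence, the coefficients of $WY_nW$ on $\Lambda$ converge to some $\Sigma$. Choose $\Delta_n\in\Hcal$ with $\Delta_n\to0$ so that $\Phi_n=WY_nW+\Delta_n$ matches $\Sigma$. For large $n$ we have $\Phi_n\in\Sfrak_m$, so $\Sigma$ is feasible.

The derivative $\varphi'$ is bounded on $[c/2,\infty)$, and $\varphi(x)-\nu x$ is decreasing. Together with Lemma~\ref{lem:N}(b), this gives
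\[
D_\tau(\Phi_n,\Psi)=\Tr\varphi(Y_n)+o(1)\le\Tr\varphi(\min(Z,n))+\nu+o(1).
\]
The infimum is therefore at most $\Tr\varphi(Z)+\nu$. On the other hand, if an integrable density $WYW$ matches $\Sigma$, then
\[
\Tr((I-H)Y)=-\langle Q,\Sigma\rangle=\lim_n\Tr((I-H)Y_n)=\Tr((I-H)Z)+1.
\]
In particular $Y\neq Z$, and Lemma~\ref{lem:Klein} yields $\Tr\varphi(Y)>\Tr\varphi(Z)+\nu$.
\end{proof}

\begin{remark}
The unit mass carried by $E_n/\Tr E_n$ escapes to the bottom of the spectrum of $H$. On $\Zbb^d$ it produces the singular measure discussed in \cite{KLR16,ZFKZ}.
\end{remark}

\section{The integrability condition for rational priors}\label{sec:rational}

There is no frequency variable in which to expand $\Psi^{-1}+Q$. Instead, we localize at the bottom of its spectrum with a polynomial of the operator itself. At an endpoint of the spectrum, degree $n$ gives resolution $n^{-2}$. This property of Chebyshev polynomials is familiar for random walks from \cite{Carne}.

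\begin{theorem}\label{thm:rational}
Suppose that $\liminf_{R\to\infty}\beta(R)/R^\nu<\infty$. Then $\nu$ is admissible for every rational prior, for every $m$. If $\nu$ is an integer, the solution is rational.
\end{theorem}

The first step is a version of the linearization of rational expressions; see \cite{HMS}. The linearized operator is in general indefinite, so we need to restore positivity.

\begin{lemma}\label{lem:linearize}
Let $X$ be rational, positive, and singular. There is a positive singular polynomial matrix $Y$ such that $N_Y(\eps)\le N_X(C\eps)$ for all small $\eps$.
\end{lemma}

\begin{proof}
Write $X=US^{-1}V$. Since $X=X^*$, we have $X=B^*K^{-1}B$, where
\[
K=\begin{bmatrix}0&S^*\\S&0\end{bmatrix},\qquad B=\frac1{\sqrt2}\begin{bmatrix}U^*\\V\end{bmatrix}.
\]
Consider the singular self-adjoint polynomial
\[
Z:=\begin{bmatrix}-K&B\\B^*&0\end{bmatrix}=T^*\diag(-K,X)\,T,\qquad T:=\begin{bmatrix}I&-K^{-1}B\\0&I\end{bmatrix}.
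\]
With $M=(TT^*)^{-1}\geq cI$, we have $Z+\delta I=T^*(\diag(-K,X)+\delta M)T$. For small $\delta>0$, the upper left block of the middle factor has a uniformly bounded inverse, and its Schur complement is at least $X+(c\delta-C\delta^2)I$. Thus there is $\delta_0>0$ such that $Z$ has no spectrum in $[-\delta_0,0)$.

It follows that $Y:=Z(Z+\delta_0I)$ is positive and singular. It is obtained from $\diag(-K,X)$ by multiplying on each side by an invertible operator. As $K$ is invertible, Lemma~\ref{lem:N}(a) gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Suppose that \eqref{eq:criterion} fails. By Lemma~\ref{lem:linearize} and scaling, there are $r\ge1$ and a singular $Y\in\Pcal_r$ with $0\le Y\le I$ and $\Tr Y^{-\nu}<\infty$. Define the polynomial $F_n$ of degree $n-1$ by
\[
F_n(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2.
\]
Then $F_n(0)=1$, and $0\le F_n(t)\le\min\{1,(n^2t)^{-1}\}$ on $(0,1]$. Fix an integer $k>\nu/2$. Since $0$ is in the spectrum of $Y$, inequality \eqref{eq:RD} gives
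\[
1\le\|F_n(Y)^k\|^2\le\frac{\beta(krn)^2}{n^{2\nu}}\int n^{2\nu}F_n(t)^{2k}\,dN_Y(t).
\]
The integrand is at most $t^{-\nu}$ and tends to zero for each $t>0$. By dominated convergence, $\beta(krn)/n^\nu\to\infty$. Since $\beta$ is monotone, $\beta(R)/R^\nu\to\infty$, contrary to the hypothesis. Theorem~\ref{thm:criterion} now applies, and rationality follows from \eqref{eq:form}.
\end{proof}

\section{The critical order: sufficiency and necessity}\label{sec:smooth}

For smooth priors, the relation between admissibility and $\beta$ can be reversed on every group. This is our main result.

\begin{theorem}\label{thm:main}
Let $G$ be a finitely generated group, let $0<\alpha\le2$, and let $\nu\geq1$.
\begin{enumerate}
\item[(a)] If $\nu>2s(G)/\alpha$, then $\nu$ is admissible for every prior of smoothness $\alpha$, for every $m$.
\item[(b)] If $\nu<2s(G)/\alpha$, there is a scalar prior of smoothness $\alpha$ such that, for every $\Lambda$, some feasible data have no minimizer, even among integrable densities.
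\end{enumerate}
Part (b) holds for $\alpha>2$ as well.
\end{theorem}

The two parts are proved in the two subsections below.

\subsection{Sufficiency}

The argument of Section~\ref{sec:rational} is too wasteful here. Approximating $X\in\Acal^\alpha$ within $\eps$ costs degree $\eps^{-1/\alpha}$, and localizing at resolution $\eps$ multiplies this by $\eps^{-1/2}$. We remove the second factor by refining the resolution gradually, using each stage to precondition the next. The idea is borrowed from recursive solvers for linear systems, such as \cite{PS}.

\begin{lemma}\label{lem:precondition}
Let $0<\alpha\leq2$ and $\eta>0$, and let $X\in\Acal^\alpha$ be positive. There is a constant $C$ such that, for each $\eps\in(0,1]$, some polynomial $F$ of degree at most $C\eps^{-1/\alpha-\eta}$ satisfies
\[
C^{-1}(X+\eps I)^{-1}\le F\le C(X+\eps I)^{-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $\|X\|\le1$. For $K\geq2$, Lemma~\ref{lem:sqrt} provides a real polynomial $q$ of degree $n=O(\sqrt K\log K)$ with $\frac45\le tq(t)^2\le\frac65$ on $[1/(3K),3]$. Because $1/\alpha\geq1/2$, we can fix $K$ so large that
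\[
2n+1\le\tfrac12K^{1/\alpha+\eta}.
\]
Put $\eps_j=K^{-j}$. Starting from $B_0=I$, we construct invertible polynomials $B_j$ such that
\begin{equation}\label{eq:B}
\tfrac12I\le B_j^*(X+\eps_jI)B_j\le2I.
\end{equation}

Given $B_j$, choose a self-adjoint polynomial $X'$ of degree at most $C_0K^{(j+1)/\alpha}$ with $\|X-X'\|\le\eps_{j+1}/5$. Here $C_0$ does not depend on $j$. We have
\begin{equation}\label{eq:compare}
\tfrac45(X+\eps_{j+1}I)\le X'+\eps_{j+1}I\le\tfrac65(X+\eps_{j+1}I).
\end{equation}
Moreover, $K^{-1}(X+\eps_jI)\le X+\eps_{j+1}I\le X+\eps_jI$. Hence the polynomial $T=B_j^*(X'+\eps_{j+1}I)B_j$ has its spectrum in $[1/(3K),3]$. The polynomial $B_{j+1}:=B_jq(T)$ is invertible, and
\[
B_{j+1}^*(X'+\eps_{j+1}I)B_{j+1}=Tq(T)^2.
\]
By \eqref{eq:compare}, $B_{j+1}^*(X+\eps_{j+1}I)B_{j+1}$ lies between $\frac23I$ and $\frac32I$. This completes the induction.

The degrees $\rho_j$ of $B_j$ satisfy $\rho_0=0$ and
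\[
\rho_{j+1}\le(2n+1)\rho_j+nC_0K^{(j+1)/\alpha}.
\]
By the choice of $K$, it follows that $\rho_j\le2nC_0\eps_j^{-1/\alpha-\eta}$. Inverting \eqref{eq:B} shows that $B_jB_j^*$ lies between $\frac12(X+\eps_jI)^{-1}$ and $2(X+\eps_jI)^{-1}$. For $\eps_{j+1}<\eps\le\eps_j$, take $F=B_jB_j^*$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $0<\alpha\le2$, and let $X\in\Acal^\alpha$ be positive and singular. If $\Tr X^{-\nu}<\infty$, then $\nu\le2s(G)/\alpha$.
\end{proposition}

\begin{proof}
Take $F$ from Lemma~\ref{lem:precondition}. Since $X$ is singular, $\|\eps F\|\geq C^{-1}$. For an integer $k\geq1$, apply \eqref{eq:RD} to $(\eps F)^k$ and use Lemma~\ref{lem:N}(b). This gives
\begin{equation}\label{eq:edge}
C^{-4k}\le\beta\big(kC\eps^{-1/\alpha-\eta}\big)^2\int\Big(\frac{\eps}{t+\eps}\Big)^{2k}dN_X(t),\qquad0<\eps\le1.
\end{equation}
If $2k\geq\nu$, the integral is at most $\eps^\nu\Tr X^{-\nu}$. Since this holds for all small $\eps$, we obtain $\nu\le2s(G)(1/\alpha+\eta)$. Finally, let $\eta\to0$.
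\end{proof}

Applying this to $X=\Psi^{-1}+Q$ and using Theorem~\ref{thm:criterion} proves Theorem~\ref{thm:main}(a).

\subsection{Necessity}

In this subsection $m=1$. On the torus, one would superpose narrower and narrower peaks at a common frequency. On a general group the extremal filters of different ranges need not commute, and their spectral subspaces may be almost orthogonal. We first show that they can nevertheless be nested, at a logarithmic cost in degree.

Call a polynomial $p$ a \emph{peak} if it is positive as an operator, $\|p\|=1$, and all its coefficients are nonnegative. We shall use the elementary fact that
\begin{equation}\label{eq:monotone}
|x_g|\le y_g\ \text{ for all }g\quad\Longrightarrow\quad\|x\|\le\|y\|.
\end{equation}
For $R\geq2$, put
\[
L(R):=\lceil(\log_2R)^2\rceil,\qquad w(R):=\min\Big\{\beta\Big(\frac{R}{8L(R)}\Big)^2,\ 2^{L(R)/2}\Big\}.
\]
Note that $2^{L(R)/2}$ grows faster than every power of $R$.

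\begin{lemma}\label{lem:nest}
Let $\kappa>1$, and let $R\geq2$ be so large that $4L(R)R^{1/\kappa}\le R$. For every peak $p\in\Pcal_{R^{1/\kappa}}$ there is a peak $\tilde p\in\Pcal_R$ such that
\[
\Tr\tilde p\le\frac3{w(R)},\qquad\big\|\one_{[0,1/2]}(p)\,\tilde p^{1/2}\big\|\le2^{-L(R)/2}.
\]
\end{lemma}

\begin{proof}
Write $L=L(R)$. If $\Tr p^L\le2^{-L/2}$, then $\tilde p=p^L$ has both properties. Assume from now on that $\Tr p^L>2^{-L/2}$.

Let $r=R/(8L)$. By \eqref{eq:monotone}, the maximum defining $\beta(r)$ is attained at a polynomial with nonnegative coefficients. Rescale it to obtain $f\in\Pcal_r$ with $\|f\|=1$ and $\|f\|_2=1/\beta(r)$. Then $b=ff^*$ is a peak with $\Tr b=\beta(r)^{-2}$.

Set $x=p^Lb^L$. Its degree is at most $LR^{1/\kappa}+2Lr\le R/2$. Since all coefficients are nonnegative,
\[
x_g\geq(p^L)_e\,(b^L)_g=(\Tr p^L)\,(b^L)_g.
\]
By \eqref{eq:monotone}, $\|x\|>2^{-L/2}$. Define the peak $\tilde p:=xx^*/\|x\|^2\in\Pcal_R$.

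The projection $F=\one_{(1/2,1]}(b)$ satisfies $\Tr F\le2\Tr b$ and $\|x(I-F)\|\le2^{-L}$. Therefore
\[
\Tr\tilde p=\frac{\Tr(xFx^*)+\Tr(x(I-F)x^*)}{\|x\|^2}\le\frac{2}{\beta(r)^2}+2^{-L}\le\frac3{w(R)}.
\]
Finally, $\|\one_{[0,1/2]}(p)\,\tilde p^{1/2}\|=\|\one_{[0,1/2]}(p)\,x\|/\|x\|\le2^{-L}2^{L/2}$.
\end{proof}

The nesting is only approximate, and an error made at one stage is much larger than the scales reached far later. For this reason we combine the peaks by multiplication: every error is then damped by all subsequent factors.

\begin{proposition}\label{prop:construct}
Let $\alpha>0$ and $\kappa>1$, and put $R_j=R_0^{\kappa^j}$ with $R_0$ sufficiently large. There is a positive singular $X\in\Acal^\alpha$ such that
\begin{equation}\label{eq:thin}
N_X\big(\tfrac12R_{j+3}^{-\alpha}\big)\le C\sum_{i>j}\frac{\log R_i}{w(R_i)}\qquad\text{for all }j\geq1.
\end{equation}
\end{proposition}

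\begin{proof}
Starting from $p_0=I$, use Lemma~\ref{lem:nest} repeatedly to obtain peaks $p_j\in\Pcal_{R_j}$. Put $E_j=\one_{(1/2,1]}(p_j)$, which is nonzero, and $\delta_j=2^{-L(R_j)/2}$. For $j\ge1$ we have
\begin{equation}\label{eq:peaks}
\Tr p_j\le3/w(R_j),\qquad\|(I-E_{j-1})p_j^{1/2}\|\le\delta_j.
\end{equation}
Let $t_0=1$, and for $j\geq1$ define
\[
t_j=R_{j+3}^{-\alpha/2},\qquad\theta_j=t_j/t_{j-1}\in(0,1),\qquad M_j=\lceil\log_2(1/\theta_j)\rceil=O(\log R_j).
\]
By functional calculus, the polynomials $A_j:=\theta_jI+(1-\theta_j)(I-p_j)^{M_j}$ satisfy
\begin{equation}\label{eq:A}
\theta_jI\le A_j\le I,\qquad\|A_jE_j\|\le2\theta_j,\qquad0\le I-A_j^2\le2M_jp_j.
\end{equation}
Set $T_0=I$, $T_j=A_1A_2\cdots A_j$, and $X_j=T_jT_j^*$. Then $\|T_j\|\le1$ and $\|T_j^{-1}\|\le1/t_j$.

We first estimate $u_j:=\|T_jE_j\|$. Inserting $I=E_{j-1}+(I-E_{j-1})$ and using \eqref{eq:peaks}, we get
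\begin{equation}\label{eq:Tp}
\|T_{j-1}p_j^{1/2}\|\le u_{j-1}+\delta_j.
\end{equation}
Since $T_jE_j=(T_{j-1}E_j)(A_jE_j)$ and $E_j\le2p_j$, it follows that $u_j\le3\theta_j(u_{j-1}+\delta_j)$. Equivalently,
\[
\frac{u_j}{3^jt_j}\le\frac{u_{j-1}}{3^{j-1}t_{j-1}}+\frac{\delta_j}{3^{j-1}t_{j-1}}.
\]
The series $\sum_j\delta_j/t_{j-1}$ converges, because $\delta_j$ decays faster than every power of $R_j$. Consequently,
\begin{equation}\label{eq:u}
u_{j-1}+\delta_j\le C\,3^jt_{j-1}.
\end{equation}

Next we prove convergence and smoothness. We have $X_{j-1}-X_j=T_{j-1}(I-A_j^2)T_{j-1}^*$. By \eqref{eq:A}--\eqref{eq:u}, for $j\geq2$,
\[
\|X_{j-1}-X_j\|\le C\,9^jM_jR_{j+2}^{-\alpha}\le CR_{j+1}^{-\alpha},
\]
where we used that $9^jM_j$ is bounded by a constant times a power of $\log R_j$. So $X_j$ converges in norm to a positive operator $X$, and $\|X-X_j\|\le CR_{j+2}^{-\alpha}$. For large $j$, the degree of $X_j$ is at most $2\sum_{i\le j}M_iR_i\le R_{j+1}$. If $R_{j+1}\le R\le R_{j+2}$, then $X_j\in\Pcal_R$ approximates $X$ within $CR^{-\alpha}$. Hence $X\in\Acal^\alpha$.

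The bottom of the spectrum of $X_j$ is $\|T_j^{-1}\|^{-2}$. This is at most $u_j^2$ because $E_j\neq0$, and $u_j\to0$ by \eqref{eq:u}. Thus $X$ is singular.

It remains to prove \eqref{eq:thin}. Fix $j$, and put $S_j=I$ and $S_i=A_{j+1}\cdots A_i$ for $i>j$. Then $X=T_jYT_j^*$, where $Y=\lim_iS_iS_i^*$ satisfies $0\le Y\le I$ and
\[
I-Y=\sum_{i>j}S_{i-1}(I-A_i^2)S_{i-1}^*.
\]
The $S_i$ are contractions, so Lemma~\ref{lem:N}(a) and \eqref{eq:A} give
\[
N_X(t_j^2/2)\le N_Y(1/2)\le2\Tr(I-Y)\le4\sum_{i>j}M_i\Tr p_i.
\]
Now \eqref{eq:thin} follows from \eqref{eq:peaks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $\kappa>1$ and $\sigma$ with $\kappa^3\alpha\nu<\sigma<2s(G)$, and take $X$ from Proposition~\ref{prop:construct}. For large $R$ we have $(\log R)/w(R)\le R^{-\sigma}$, so the right-hand side of \eqref{eq:thin} is $O(R_{j+1}^{-\sigma})$. In particular $X$ has no kernel. Splitting the spectrum at the points $\frac12R_{j+3}^{-\alpha}$, we find
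\[
\Tr X^{-\nu}\le C+C\sum_jR_{j+4}^{\alpha\nu}R_{j+1}^{-\sigma}=C+C\sum_jR_{j+1}^{\kappa^3\alpha\nu-\sigma}<\infty.
\]
The prior $\Psi=(I+X)^{-1}$ has smoothness $\alpha$. The multiplier $Q=-I$ belongs to $\Hcal$ for every $\Lambda$, and it violates \eqref{eq:criterion}. Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

\section{Concerning the white prior and rapid decay}\label{sec:white}

The prior constructed above need not be rational. On many groups, known results about random walks show that the obstruction already occurs for the scalar white prior $\Psi=1$, so that Theorem~\ref{thm:rational} is exact.

Let $P$ be the convolution by the uniform probability on a finite symmetric generating set. Then $\Tr P^n$ is the probability of return after $n$ steps. Put $a=P^2/\|P\|^2$. We use the following published results.
\begin{enumerate}
\item[(R1)] The balls of a virtually nilpotent group have cardinality comparable to $R^D$ for an integer $D$, the degree of growth (Bass and Guivarc'h). In any other finitely generated group they have cardinality at least $c_DR^D$ for every $D$ \cite{Gro,DW}.
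\item[(R2)] If $G$ is amenable and its balls have cardinality at least $cR^D$, then $\|P\|=1$ and $\Tr a^n=O(n^{-D/2})$ (Kesten and Varopoulos; see \cite{Woe}).
\item[(R3)] If $G$ is a nonelementary hyperbolic group, then $\Tr a^n=O(n^{-3/2})$ \cite[Theorem~1.1]{Gou}. Moreover, $\|x\|\le C(n+1)\|x\|_2$ whenever $x$ is supported on the sphere of radius $n$ \cite{Haa,Jol,dlH}; see also \cite{Nica17}.
\item[(R4)] Unless $G$ is virtually $\Zbb^d$ with $d\in\{0,1,2\}$, the series $\sum_n\|P\|^{-n}\Tr P^n$ converges (Guivarc'h and Varopoulos; see \cite[Theorem~7.8]{Woe}).
\end{enumerate}

\begin{theorem}\label{thm:examples}
Let $\nu\geq1$.
\begin{enumerate}
\item[(a)] Let $G=G_0\times G_1\times\dots\times G_k$ with $k\geq0$, where $G_0$ is virtually nilpotent with degree of growth $D$ and the other factors are nonelementary hyperbolic. Then $\nu$ is admissible for all rational priors if and only if $\nu\geq(D+3k)/2$.
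\item[(b)] If $G$ has a finitely generated amenable subgroup which is not virtually nilpotent, then no $\nu$ is admissible for all rational priors.
\item[(c)] The order $\nu=1$ is admissible for all rational priors if and only if $G$ is virtually $\Zbb^d$ with $d\le2$.
\end{enumerate}
In each case of failure, $\nu$ is not admissible for the scalar white prior.
\end{theorem}

\begin{proof}
Suppose that a positive scalar polynomial $b$ has norm one and satisfies $\Tr b^n=O(n^{-\sigma})$. Then $I-b$ is positive and singular, and $N_{I-b}(1/n)\le4\Tr b^n$ for $n\geq2$. Hence \eqref{eq:criterion} fails for $\Psi=1$, $Q=-b$, and every $\nu<\sigma$.

For necessity in (a), take for $b$ the tensor product of the operators $a$ of the factors. By (R1)--(R3), we may take $\sigma=(D+3k)/2$. For sufficiency, the Cauchy--Schwarz inequality gives $\beta(R)=O(R^{D/2})$ on $G_0$. With (R3), it gives $\beta(R)=O(R^{3/2})$ on each hyperbolic factor. The function $\beta$ of a direct product is at most the product of those of the factors. To see this for two factors, regard a polynomial as one on the first factor with operator coefficients, and replace each coefficient by its norm, as in \eqref{eq:monotone}. Theorem~\ref{thm:rational} now applies.

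For (b), take for $b$ the operator $a$ of the subgroup. Its norm and the traces of its powers are unchanged in $G$. By (R1) and (R2), every $\sigma$ is allowed.

Sufficiency in (c) is contained in (a). For all other groups, (R4) and Fatou's lemma give $\Tr(I-P/\|P\|)^{-1}<\infty$. Since $P$ has nonnegative coefficients, $\|P\|$ lies in its spectrum. So \eqref{eq:criterion} fails for $\Psi=1$ and $Q=-P/\|P\|$.
\end{proof}

\begin{remark}
For $\nu=2$ and $\Psi=I$, the solution $(I+Q^\circ)^{-2}$ is the spectrum of the simultaneous autoregression
\[
y(h)+\sum_{g\in\Lambda}Q^\circ_g\,y(g^{-1}h)=\xi(h),
\]
where $\xi$ is normalized white noise. By (a), such a model matches any feasible data on a free group, on a hyperbolic surface group, and on the discrete Heisenberg group, which has $D=4$. By (c), the maximum entropy method can fail on all three. Part (b) applies to every solvable group of exponential growth, and hence to $SL_3(\Zbb)$, which contains one.
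\end{remark}

The estimates of Section~\ref{sec:smooth} hold at all scales, so they also detect the rapid decay property itself.

\begin{corollary}\label{cor:RD}
A finitely generated group has the rapid decay property if and only if, for every positive singular scalar $X\in\Acal^2$, there is $k$ such that $N_X(\eps)\geq\eps^k$ for all small $\eps>0$.
\end{corollary}

\begin{proof}
Suppose that $\beta(R)=O(R^\sigma)$. Inequality \eqref{eq:edge} was derived for an arbitrary positive singular $X\in\Acal^\alpha$. Use it with $\alpha=2$, $\eta=1/2$, and an integer $k>2\sigma$. The integral is at most $N_X(\sqrt\eps)+\eps^k$, so $N_X(\sqrt\eps)\geq c\eps^{2\sigma}$ for small $\eps$.

For the converse, we may assume that $G$ is not virtually abelian, since those groups have rapid decay. Proposition~\ref{prop:upper}, applied to $I-P/\|P\|$, then gives $s(G)\geq1$. Thus $w(R)\geq R$ for large $R$. Take $X$ from Proposition~\ref{prop:construct} with $\alpha=\kappa=2$. The sequence $w(R_i)$ is eventually nondecreasing, so $w(R_i)\geq(w(R_{j+1})R_i)^{1/2}$ for $i>j$ and large $j$. By \eqref{eq:thin},
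\[
N_X\big(\tfrac12R_{j+3}^{-2}\big)\le C\,w(R_{j+1})^{-1/2}.
\]
The assumed lower bound on $N_X$ shows that $w(R_j)$ is bounded by a fixed power of $R_j$. For large $j$ the minimum defining $w(R_j)$ is therefore its first entry, which is at least $\beta(R_{j-1})^2$. Since $R_j=R_{j-1}^2$ and $\beta$ is monotone, $\beta$ is polynomially bounded.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have studied the $\tau$-divergence spectral estimator for stationary fields on finitely generated groups. A finite order removes the singular part for all priors of smoothness $2$ exactly when $s(G)$ is finite, and the critical order is then $s(G)$. The number $d/2$ of the lattice theory is the value of this exponent on $\Zbb^d$.

Two points are not settled here. Theorem~\ref{thm:main} does not decide the boundary case $\nu=2s(G)/\alpha$. For rational priors, every order above $s(G)$ is admissible on every group, but we have established the exact range of admissible orders only for the groups in Theorem~\ref{thm:examples}(a) and (b). It would be interesting to know whether the operator in Proposition~\ref{prop:construct}, with $\alpha=2$, can always be replaced by a polynomial for this purpose.

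\appendix
\section{Ancillary results}

The first lemma is a standard form of the min-max principle; see \cite{FK}.

\begin{lemma}\label{lem:N}
Let $X,Y,A,B\in\Mcal_m$.
\begin{enumerate}
\item[(a)] If $A$ and $B$ are invertible, then $N_{AXB}(\eps)\le N_X(\|A^{-1}\|\|B^{-1}\|\eps)$.
\item[(b)] If $0\le X\le Y$, then $N_Y\le N_X$. Hence $\Tr f(X)\le\Tr f(Y)$ for every $f$ which is continuous and nondecreasing on an interval containing both spectra.
\end{enumerate}
\end{lemma}

\begin{proof}
If the ranges of two projections $E,F\in\Mcal_m$ meet only in zero, then $\Tr E\le\Tr(I-F)$. For (b), take $E=\one_{[0,\eps]}(Y)$ and $F=\one_{(\eps,\infty)}(X)$. For (a), let $E$ project onto the range of $B\one_{[0,\eps]}(|AXB|)$. The polar decomposition shows that $\Tr E=N_{AXB}(\eps)$. On this range, $\|Xv\|\le\eps'\|v\|$ with $\eps'=\|A^{-1}\|\|B^{-1}\|\eps$. Take $F=\one_{(\eps',\infty)}(|X|)$.
\end{proof}

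\begin{lemma}[Klein's inequality]\label{lem:Klein}
Let $H\in\Mcal_m$ be positive, and suppose that $Z=H^{-\nu}$ has finite trace. Every integrable density $Y$ satisfies
\[
\Tr\varphi(Y)\geq\Tr\varphi(Z)+\nu\Tr((I-H)(Y-Z)),
\]
with equality only if $Y=Z$.
\end{lemma}

\begin{proof}
The right-hand side is finite, since $Z\geq cI$. Left and right multiplications commute on the $\|\cdot\|_2$-completion of $\Mcal_m$. So there is a finite positive measure $\pi$ on $[0,\infty)^2$ with $\pi(A\times B)=\Tr(\one_A(Z)\one_B(Y))$. As $\varphi'(Z)=\nu(I-H)$, the difference of the two sides is
\[
\int\big[\varphi(y)-\varphi(z)-\varphi'(z)(y-z)\big]\,d\pi(z,y)\geq0.
\]
If it vanishes, strict convexity forces $\pi$ to be carried by the diagonal. Then $\|\one_A(Z)-\one_A(Y)\|_2=0$ for every Borel set $A$, and $Y=Z$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
For $K\geq2$ there is a real polynomial $q$ of degree $O(\sqrt K\log K)$ such that $\frac45\le tq(t)^2\le\frac65$ on $[1/(3K),3]$.
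\end{lemma}

\begin{proof}
The function $z^{-1/2}$ is analytic and bounded by $\sqrt{6K}$ inside the ellipse with foci $1/(3K)$ and $3$ which passes through $1/(6K)$. The Bernstein parameter of this ellipse is $\rho\geq1+c/\sqrt K$. By Bernstein's theorem \cite[Theorem~8.2]{Tre}, the Chebyshev truncation of degree $n$ has uniform error at most $2\sqrt{6K}\rho^{-n}/(\rho-1)$ on the interval. This is at most $1/20$ for some $n=O(\sqrt K\log K)$, which gives the required bounds.
\end{proof}

\end{document}
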